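\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert_{\infty}}
\newcommand{\fnorm}[1]{\lVert#1\rVert_{F}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for\\ Subgraph-level GCN Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph Convolutional Networks (GCNs) are often trained on partitioned graphs to save time and memory. The main theorem of the SUGAR framework bounds the probability that such training nearly reaches a stationary point of the full-graph loss. Its proof tracks the partitioning error through every layer, first forward and then backward. This work derives the same inequality from a closure property of Lipschitz functions, one completed square and Hoeffding's inequality, with no layer-wise estimates. The theorem is false as printed, because its proof uses four conditions that its statement omits. We state these conditions and show by counterexamples that none can be deleted. Our proof needs nothing further. It also removes the bounded-gradient assumption and improves the sampling error for $M$ partitions from $\mathcal O(1/\sqrt M)$ to $\mathcal O(1/M)$.
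\end{abstract}

\section{Introduction}
A Graph Convolutional Network (GCN) \cite{gcn} computes the representation of each node from those of its neighbors. This dependency makes training expensive on large graphs. A common remedy is to partition the graph and discard the edges between different parts. The gradients are then computed from the wrong adjacency matrix, and one has to ask whether they still make progress on the original loss.

Xue, Yang, Yang and Marculescu address this question for their framework SUGAR \cite{sugar}. Their Theorem~1 gives a tail bound for the mean squared gradient norm over $T$ epochs, when the adjacency matrix is replaced by an average over $M$ partitions. The proof starts with a perturbation bound for one layer. It continues with an induction for the activations, a second induction for their gradients, and an estimate for the weight gradients. Descent and concentration arguments then give the result.

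Most of this effort goes into computing a constant whose value \textit{does not} appear in the theorem. In addition, the argument relies on four unstated conditions: a Lipschitz derivative of the activation, bounded weights, unbiased sampling, and a nonnegative deviation in Hoeffding's inequality. Without them the statement is false, so the version that includes them is the one to be proved.

In this work, we treat the gradient as a single function of the adjacency matrix and the weights, and read off its regularity from the operations that compute it. We make three contributions:
\begin{itemize}
\item We give a short, self-contained proof of the inequality of \cite[Theorem~1]{sugar}, for any depth and width, with the same step size and exponent. Every hypothesis we use is also used by the original proof.
\item We obtain from the same lines a faster rate in $M$ and a bound for biased partitions. Neither needs globally bounded gradients.
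\item We show that the theorem fails when any one of the four conditions is deleted, even if all the printed assumptions are kept.
\end{itemize}

Section~\ref{sec.related} reviews earlier analyses. Section~\ref{sec.method} states our results, Section~\ref{sec.counter} presents the counterexamples, and Section~\ref{sec.concl} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec.related}
Three lines of research bear on our argument.

\subsection{Convergence of GCN Training}
The closest work is \cite{sugar}, whose proof adapts the layer-wise analysis of Chen, Zhu and Song \cite{vrgcn}. We keep its outline of perturbation, descent and concentration. Cong, Ramezani and Mahdavi \cite{cong} prove a bound in expectation for sampled GCNs with smooth activations and bounded weights. Their residual term is already quadratic in the adjacency error, and separate lemmas compute its constants. Ramezani et al.\ \cite{llcg} identify a residual error caused by ignoring cut edges.

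\subsection{Biased Gradient Methods}
Measuring stationarity at a random iterate follows Ghadimi and Lan \cite{gl}. Chen and Luss \cite{luss} study biased but consistent gradient estimators, with GCNs as their motivation. Ajalloeian and Stich \cite{as} give a descent lemma for general biased gradients. Our descent step is its noise-free case, which we reprove in one display.

\subsection{Stability under Graph Sparsification}
Krishnagopal \cite{krish} compares training trajectories on a graph and on a spectral sparsifier. That analysis uses the fact that the gradient is Lipschitz in the graph filters on bounded sets, again for smooth activations. Lemma~\ref{lem.lip} below is a statement of this known kind, and the closure property behind it is standard calculus. Our simplification lies in noticing that this property replaces all the perturbation estimates of \cite{sugar}.

\section{Our Proposed Analysis}\label{sec.method}
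\subsection{Problem Formulation}
Consider a graph with $N$ nodes, feature matrix $X$ and labels $y_i$, and let $\mathcal Q=[0,1]^{N\times N}$. An $L$-layer GCN with propagation matrix $B\in\mathcal Q$ and weights $W=(W^{(0)},\dots,W^{(L-1)})$ starts from $H^{(0)}=X$ and computes
\begin{equation}\label{eq.forward}
Z^{(l+1)}=BH^{(l)}W^{(l)},\quad H^{(l+1)}=\sigma(Z^{(l+1)}).
\end{equation}
Its loss is $\cl(B,W)=\frac1N\sum_i f(y_i,z_i^{(L)})$, where $z_i^{(L)}$ is row $i$ of $Z^{(L)}$. The symbol $\nabla$ denotes the gradient in $W$. We write $\norm{\cdot}$ for the largest absolute entry and $\fnorm{\cdot}$ for the Euclidean norm of all entries.

Let $A\in\mathcal Q$ be the normalized adjacency matrix. The $M$ runs of the partitioner produce independent random matrices in $\mathcal Q$, whose average is $A_{SG}$.\footnote{The range $[0,1]$ is the one used for Hoeffding's inequality in \cite{sugar}, and it holds for the standard normalization of \cite{gcn}. Any other bounded range changes only the constants.} Put
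\begin{gather*}
\cl(W)=\cl(A,W),\quad \cl_{SG}(W)=\cl(A_{SG},W),\\
\epsilon=\norm{A_{SG}-A}\le1 .
\end{gather*}
Training starts from a fixed $W_1$ and follows
\begin{equation*}
W_{t+1}=W_t-\gamma\nabla\cl_{SG}(W_t),\quad \gamma=\frac1{\rho\sqrt T}.
\end{equation*}
Let $W_*$ minimize $\cl$, and set $\Delta=\cl(W_1)-\cl(W_*)$. For $R$ uniform on $\{1,\dots,T\}$, the quantity to be bounded is
\begin{equation*}
S=\E_R\fnorm{\nabla\cl(W_R)}^2=\frac1T\sum_{t=1}^T\fnorm{\nabla\cl(W_t)}^2 .
\end{equation*}

\textbf{Printed Statement.} Theorem~1 of \cite{sugar} has four assumptions:
\begin{enumerate}
\item[(A1)] $\cl$ is $\rho$-smooth, that is, for all $W$ and $V$,
\[|\cl(W+V)-\cl(W)-\langle\nabla\cl(W),V\rangle|\le\tfrac\rho2\fnorm{V}^2 .\]
\item[(A2)] $\nabla\cl$ and $\nabla\cl_{SG}$ are bounded over all $W$.
\item[(A3)] $\partial_z f(y,z)$ is bounded and $\rho$-Lipschitz in $z$.
\item[(A4)] $\sigma$ is $\rho$-Lipschitz, $\sigma(0)=0$, and $\sigma'$ is bounded.
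\end{enumerate}
It asserts that some $C>0$ satisfies, for all $M$ and $T$ and for sufficiently small $\delta$,
\begin{equation}\label{eq.main}
\begin{gathered}
P(S\le\delta)\ge1-2\exp(-2Mu^2),\\
u=\frac{\delta}{2C}-\frac{2\rho\Delta+C-\delta}{2C(\sqrt T-1)} .
\end{gathered}
\end{equation}
The formula requires $T\ge2$. Solving it for $\delta$ gives
\begin{equation}\label{eq.delta}
\delta=\frac{2\rho\Delta+C}{\sqrt T}+2C\Big(1-\frac1{\sqrt T}\Big)u .
\end{equation}

\textbf{Implicit Conditions.} The proof in \cite{sugar} also uses the following, at the places indicated.
\begin{enumerate}
\item[(B1)] \textit{$\sigma$ has a Lipschitz derivative.} This is how the term $(*)$ is bounded in the proof of its Lemma~2.
\item[(B2)] \textit{There is a $\beta$ such that $\norm{W_t}\le\beta$ in every run, for all $M$ and $T$.} Its Lemma~2 assumes bounded weights and is applied at all epochs with one constant.
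\item[(B3)] \textit{$\E A_{SG}=A$.} Hoeffding's inequality is applied with center $A$.
\item[(B4)] \textit{$u\ge0$, or equivalently $\delta\ge(2\rho\Delta+C)/\sqrt T$.} Hoeffding's inequality is stated for nonnegative deviations and then applied with deviation $u$.
\end{enumerate}

\subsection{Theoretical Basis}
\textbf{Error Bound Analysis.} The only fact we need about the network is that its gradient is Lipschitz in the propagation matrix.

\begin{lem}\label{lem.lip}
Assume (A3), (A4) and (B1). For every $\beta$ there is a $\Lambda>0$ such that
\begin{equation*}
\fnorm{\nabla\cl(B,W)-\nabla\cl(B',W)}\le\Lambda\norm{B-B'}
\end{equation*}
whenever $B,B'\in\mathcal Q$ and $\norm{W}\le\beta$.
\end{lem}
Appendix~\ref{ap.grad} contains the proof. Note that $\Lambda$ is independent of $M$, $T$ and the partitioner.

\textbf{Convergence Analysis.} Theorem~\ref{thm.main} is the theorem of \cite{sugar} with its implicit conditions written out and with (A2) removed.

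\begin{thm}\label{thm.main}
Assume (A1), (A3), (A4) and (B1)--(B3). Then there is a $C>0$ such that \eqref{eq.main} holds for all $M\ge1$, all $T\ge2$ and all $\delta$ satisfying (B4). One may take $C=2\kappa\Lambda^2$, where $\kappa=\sqrt{1+2\log_2N}$.
\end{thm}
The proof is in Appendix~\ref{ap.conv}. Inequality \eqref{eq.main} expresses approximate stationarity; it does not by itself certify a local minimum.

\textbf{Biased Partitions.} Condition (B3) calls for reweighting the retained edges, as in GraphSAINT \cite{saint}. Plain partitioning violates it as soon as some edge is cut with positive probability. Indeed, deleting entries of $A$ can only lower the off-diagonal entries, while renormalizing the subgraphs can only raise the diagonal entries $1/(1+\deg i)$. The next bound covers this case as well.

\begin{prop}\label{prop.bias}
Assume (A1), (A3), (A4), (B1) and (B2), and let $b=\norm{\E A_{SG}-A}$. For $0<\alpha<1$, with probability at least $1-\alpha$,
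\begin{equation*}
S\le\frac{2\rho\Delta}{\sqrt T}+\Lambda^2\bigg(b+\sqrt{\frac{\ln(2N^2/\alpha)}{2M}}\bigg)^2 .
\end{equation*}
\end{prop}
This is also proved in Appendix~\ref{ap.conv}. For $b=0$ and fixed confidence it gives $S=\mathcal O(T^{-1/2}+M^{-1})$, whereas \eqref{eq.main} gives $\mathcal O(T^{-1/2}+M^{-1/2})$.

\subsection{Putting it all together}
The proof has three steps: (1) the gradient error is at most $\Lambda\epsilon$; (2) completing a square gives $S\le2\rho\Delta/\sqrt T+\Lambda^2\epsilon^2$; (3) Hoeffding's inequality bounds $\epsilon$. No other result is cited. Table~\ref{tab.compare} shows what becomes of each part of the original argument.

\begin{table}[htb]
\caption{Components of the two proofs.}
\label{tab.compare}
\centering
\begin{tabular}{lll}
\toprule
Component & Proof in \cite{sugar} & This work\\
\midrule
One-layer error & separate proposition & not needed\\
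Activation error & forward induction & not needed\\
Backpropagated error & backward induction & not needed\\
Weight gradient error & three-term estimate & closure property\\
Descent & two error terms, (A2) & one square\\
Concentration & Hoeffding & Hoeffding\\
Union over entries & omitted & absorbed in $C$\\
\bottomrule
\end{tabular}
\end{table}

\section{Counterexamples}\label{sec.counter}
\subsection{Setup}
We now check that (B1)--(B4) are corrections to the statement and not conveniences of our proof. Say that an instance \textit{stalls} if there is a $\delta>0$ such that, for every odd $M$, we have $P(S\le\delta)\le\frac12$ for all large $T$.

A stalling instance violates \eqref{eq.main} for every $C$, even within the range (B4). To see this, fix such a $\delta$. As $T\to\infty$ we have $u\to\delta/(2C)>0$, so the lower bound in \eqref{eq.main} tends to $1-2\exp(-M\delta^2/(2C^2))$. This exceeds $\frac12$ for large $M$.

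\subsection{Results}
\begin{prop}\label{prop.counter}
(a) Suppose $\nabla\cl(W_1)\ne0$, and take $M=8$ and $T=4$. For every $C>0$, inequality \eqref{eq.main} fails for all sufficiently small $\delta>0$.

(b) For each of (B1), (B2) and (B3), there is a stalling instance that satisfies (A1)--(A4) and the other two.
\end{prop}
The constructions are in Appendix~\ref{ap.counter}. Part (a) refutes the printed statement when it is read as a claim about all small $\delta$. Read as a claim about some $\delta$, it is empty, since $u=0$ makes the lower bound $-1$. Theorem~\ref{thm.main} covers every $\delta$ from that value upward.

The instance without (B1) has an activation with two corners. Thus we read (A4) as allowing corners, as one must for ReLU.

For ReLU itself, (B1) excludes no nontrivial case of the printed theorem. If $L=1$, the activation does not enter the loss. If $L\ge2$, replacing $(W^{(0)},W^{(1)})$ by $(cW^{(0)},W^{(1)}/c)$ with $c>0$ preserves $\cl$, and $\cl$ equals $\cl(0)$ whenever the first weight matrix vanishes. A bound $\fnorm{\nabla\cl}\le G$ from (A2) therefore gives $|\cl(W)-\cl(0)|\le Gc\fnorm{W^{(0)}}$ for all $c>0$. Hence $\cl$ is constant and $S=0$.

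\section{Conclusion}\label{sec.concl}
We have given a short proof of the convergence inequality of SUGAR, under the conditions on which its original proof relies. Two changes account for the saving: (1) a closure property replaces the layer-wise estimates; (2) a completed square replaces the separate error terms of the descent step. The same argument improves the rate in $M$ and handles biased partitions, and counterexamples show that the corrections to the printed statement cannot be omitted.

\onecolumn
\appendices
\section{Theoretical Analysis (Section~\ref{sec.method})}
This appendix contains the entire proof of Theorem~\ref{thm.main}. We use Hoeffding's inequality \cite{hoeffding} in the following form: if $Y$ is the average of $M$ independent random variables in $[0,1]$, then $P(|Y-\E Y|>\tau)\le2e^{-2M\tau^2}$ for all $\tau\ge0$.

\subsection{Gradients of Multi-layer GCN}\label{ap.grad}
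\begin{proof}[Proof of Lemma~\ref{lem.lip}]
Let $\Omega=\mathcal Q\times\{W:\norm{W}\le\beta\}$. The Lipschitz functions on $\Omega$ are closed under sums and under composition with Lipschitz maps. Since $\Omega$ is bounded, they are bounded, and so they are also closed under products, by $|pq-p'q'|\le|p||q-q'|+|q'||p-p'|$.

By the chain rule applied to \eqref{eq.forward}, each entry of $\nabla\cl(B,W)$ is obtained from constants and the entries of $(B,W)$ by finitely many sums, products and applications of $\sigma$, $\sigma'$ and $\partial_zf(y_i,\cdot)$. These maps are Lipschitz by (A4), (B1) and (A3). Hence $\nabla\cl$ is Lipschitz on $\Omega$.
\end{proof}

\subsection{Convergence Analysis}\label{ap.conv}
\begin{proof}[Proof of Theorem~\ref{thm.main}]
Write $g_t=\nabla\cl(W_t)$ and $h_t=\nabla\cl_{SG}(W_t)$. By (A1) and $\rho\gamma\le1$,
\begin{equation*}
\cl(W_{t+1})-\cl(W_t)\le-\gamma\langle g_t,h_t\rangle+\frac\gamma2\fnorm{h_t}^2=\frac\gamma2\big(\fnorm{h_t-g_t}^2-\fnorm{g_t}^2\big).
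\end{equation*}
Lemma~\ref{lem.lip} and (B2) give $\fnorm{h_t-g_t}\le\Lambda\epsilon$. Summing over $t\le T$ and using $\cl(W_{T+1})\ge\cl(W_*)$, we get
\begin{equation}\label{eq.descent}
S\le\frac{2\Delta}{\gamma T}+\Lambda^2\epsilon^2=\frac{2\rho\Delta}{\sqrt T}+\Lambda^2\epsilon^2 .
\end{equation}
Hoeffding's inequality and a union bound over the $N^2$ entries give
\begin{equation}\label{eq.hoeff}
P\big(\norm{A_{SG}-\E A_{SG}}>\tau\big)\le2N^2e^{-2M\tau^2},\qquad\tau\ge0 .
\end{equation}
Let $\theta=e^{-2Mu^2}$. We may assume $\theta\le\frac12$, since \eqref{eq.main} is trivial otherwise. Then $\theta^{\kappa^2-1}\le2^{-2\log_2N}=N^{-2}$. By (B3) and \eqref{eq.hoeff} with $\tau=\kappa u\ge0$, we have $P(\epsilon>\kappa u)\le2N^2\theta^{\kappa^2}\le2\theta$. So with probability at least $1-2\theta$ we have $\epsilon^2\le\epsilon\le\kappa u$, and then \eqref{eq.descent} with $C=2\kappa\Lambda^2$ gives
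\begin{equation*}
S\le\frac{2\rho\Delta}{\sqrt T}+\frac{Cu}2\le\delta .
\end{equation*}
The last step follows from \eqref{eq.delta}, because $2(1-1/\sqrt T)\ge\frac12$ for $T\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.bias}]
Neither \eqref{eq.descent} nor \eqref{eq.hoeff} used (B3). Take $\tau=\sqrt{\ln(2N^2/\alpha)/(2M)}$ in \eqref{eq.hoeff}. Then $\epsilon\le b+\tau$ with probability at least $1-\alpha$, and we substitute this into \eqref{eq.descent}.
\end{proof}

\section{Proof of Proposition~\ref{prop.counter} (Section~\ref{sec.counter})}\label{ap.counter}
These examples play no part in the proof of Theorem~\ref{thm.main}. The graphs we construct are disjoint unions of edges. Define
\begin{equation*}
J(a)=\begin{bmatrix}1/2&a\\ a&1/2\end{bmatrix},\qquad 0\le a\le1 .
\end{equation*}
A single edge has $A=J(\frac12)$. For a fair coin $\xi\in\{0,1\}$, the sample $J(\xi)$ either cuts the edge or doubles its weight, so it is unbiased. The average of $M$ such samples is $J(a)$, where $a$ is the average of the coins. For odd $M$, each of the events $a<\frac12$ and $a>\frac12$ has probability $\frac12$. In the one-layer examples we take $\sigma$ to be the identity.

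\subsection{Small Thresholds: Part (a)}
Let $T=4$, $M=8$ and $0<\delta<\frac14\min\{C,\fnorm{\nabla\cl(W_1)}^2\}$. Then $u=(2\delta-2\rho\Delta-C)/(2C)\le-\frac14$, so the lower bound in \eqref{eq.main} is at least $1-2/e>0$. However, $S\ge\frac14\fnorm{\nabla\cl(W_1)}^2>\delta$ in every run.

\subsection{Biased Sampling: Deleting (B3)}
Take one edge and one layer, with $X=(1,0)^\top$, $y=(0,1)$, $f(y,z)=\ln\cosh(z-y)$, $\rho=1$ and $W_1=0$. The only partition into two nonempty parts cuts the edge, so $A_{SG}=I_2$ after normalization. Thus
\begin{equation*}
\cl(w)=\tfrac12\big[\ln\cosh\tfrac w2+\ln\cosh(\tfrac w2-1)\big],\qquad
\cl_{SG}(w)=\tfrac12\big[\ln\cosh w+\ln\cosh1\big].
\end{equation*}
Conditions (A1)--(A4) and (B1) hold. Since $\cl_{SG}'(0)=0$, every iterate is $0$, so (B2) holds too. But $S=\cl'(0)^2=\frac1{16}\tanh^2 1$ for all $M$ and $T$, and the instance stalls. The same happens without renormalization, where $A_{SG}=\frac12I_2$.

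\subsection{Unbounded Weights: Deleting (B2)}
Take one edge with the samples $J(\xi)$ and one layer, with $X=I_2$, $W=(w_1,w_2)^\top$, $y=(1,-1)$, $f(y,z)=(2+y)\ln\cosh(z-y)$, $\rho=4$ and any $W_1$. The Hessians of $\cl$ and $\cl_{SG}$ have operator norm at most $\frac12\cdot3\cdot(\frac32)^2<4$. Conditions (A1)--(A4), (B1) and (B3) hold.

Fix an odd $M$ and one of the finitely many values of $a$. Then $J(a)$ is invertible. The descent step of Appendix~\ref{ap.conv}, applied to the nonnegative function $\cl_{SG}$ with its exact gradients, gives
\begin{equation*}
\E_R\fnorm{\nabla\cl_{SG}(W_R)}^2\le2\rho\,\cl_{SG}(W_1)/\sqrt T\longrightarrow0\qquad(T\to\infty).
\end{equation*}
Here $\nabla\cl_{SG}(W)=\frac12J(a)r$, where $r_i=(2+y_i)\tanh(z_i-y_i)$ and $z=J(a)W$. Hence $J(a)W_R\to y$ in probability over $R$. Since $z_1+z_2=(\frac12+a)(w_1+w_2)$ and $y_1+y_2=0$, it follows that $AW_R\to0$ in probability.

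Now $\nabla\cl(W)$ is a bounded continuous function of $AW$, and it equals $-\frac12(\tanh1,\tanh1)^\top$ when $AW=0$. Therefore $S\to\frac12\tanh^2 1$. This limit depends on neither $M$ nor $a$, so the instance stalls.

\subsection{Nonsmooth Activation: Deleting (B1)}
\textbf{Construction.} Choose a smooth function $k$ supported in $[\frac12,\frac32]$, with $|k|\le\frac14$, $k(1)=0$ and $k'(1)\ne0$. Choose a smooth, compactly supported $\phi$ with $\phi'(1)\ne0$. Define
\begin{equation*}
\sigma(t)=\begin{cases}t+k(|t|),&t\in[-1,0]\cup[1,\infty),\\ t,&\text{otherwise},\end{cases}
\qquad \sigma_+(t)=\sigma(t),\qquad\sigma_-(t)=-\sigma(-t).
\end{equation*}
The function $\sigma$ is Lipschitz, and it is smooth except for corners at $\pm1$, where backpropagation may use either one-sided derivative. The difference $\sigma_+(t)-\sigma_-(t)=k(|t|)$ is smooth everywhere.

Take four disjoint edges and a two-layer network with scalar weights $W=(w,v)$, started at $W_1=(1,1)$. Both endpoints of edge $j$ have feature $x_j$, label $(\eta_j,x_j)$ and loss $\eta_j\phi(z/x_j)$, where $x=(1,8,-1,-8)$ and $\eta=(1,-1,-1,1)$. Each sample uses one coin and has the blocks $J(\xi),J(\xi),J(1-\xi),J(1-\xi)$. Thus (B3) holds, and so do (A3) and (A4) for large $\rho$.

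The row sums of $A_{SG}$ are $s=\frac12+a$ on the first two edges and $s'=2-s$ on the other two. Put
\begin{equation*}
\Phi_\pm(w,v)=\phi(v\sigma_\pm(w))-\phi(vw),\qquad\Psi_\pm(w,v)=\Phi_\pm(w,v)-\Phi_\pm(8w,v/8).
\end{equation*}
An edge with feature $x_j$ and row sum $s$ outputs $sv\,\sigma(sx_jw)$ at both endpoints, so
\begin{equation*}
4\cl_{SG}(w,v)=\Psi_+(sw,sv)-\Psi_-(s'w,s'v),\qquad4\cl=\Psi_+-\Psi_- .
\end{equation*}

\textbf{Assumptions.} The functions $\Phi_\pm$ vanish unless $\frac12\le|w|\le\frac32$, and in that range $|\sigma_\pm(w)|\ge\frac14$. They therefore have compact support and bounded derivatives. The same holds for $\cl$ and $\cl_{SG}$, uniformly in $s\in[\frac12,\frac32]$. This gives (A2) and the existence of $W_*$. It also gives (B2), since the steps are bounded and an iterate outside the support does not move.

For (A1), note that $\Phi_+-\Phi_-=\phi(v\sigma_+(w))-\phi(v\sigma_-(w))$ is smooth up to the boundary on each of the three regions cut out by the lines $w=\pm1$. On these lines $\sigma_+(w)=\sigma_-(w)=w$, so both one-sided derivatives in $w$ equal $v\phi'(vw)(\sigma_+-\sigma_-)'(w)$. The gradient of $\Phi_+-\Phi_-$ is thus continuous, piecewise smooth and compactly supported, hence Lipschitz. So (A1) holds for large $\rho$.

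\textbf{Stalling.} The same formula gives $4\,\partial_w\cl(1,1)=\phi'(1)k'(1)\ne0$, because $\Phi_\pm(8w,v/8)$ vanishes near $w=1$. For odd $M$ we have $s<1<s'$ with probability $\frac12$. On this event $\sigma_+$ is the identity near $s$ and $8s$, and $\sigma_-$ is the identity near $s'$ and $8s'$. Hence $\cl_{SG}$ vanishes near $W_1$, the iterates never move, and $S=\fnorm{\nabla\cl(W_1)}^2>0$ for every $T$. The instance stalls, which completes the proof of Proposition~\ref{prop.counter}. \hfill$\square$

\end{document}
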